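# A jump in the price of finite-sample inference on panel data with large clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosaic confidence intervals for panel regression are valid in finite samples under a joint invariance assumption, but they fit the controls separately in each cluster. How short can any interval with the same guarantee be when there are many controls? The invariance constrains only an "odd" part of the data. We study Gaussian designs with $M\to\infty$ clusters of $b$ odd observations each, where $M\ll b\le\exp(M^{1/10})$, and with $kb$ residual degrees of freedom, where $k\to\infty$. Length is measured under white Gaussian odd errors, in the worst case over the coefficients and the remaining errors, relative to oracle least squares on the odd data.

We show that the optimal length jumps at $k=\sqrt M$. For $k\ge(1+\varepsilon)\sqrt M$ it is bounded. For $k\le(1-\varepsilon)\sqrt M$ it equals $(1+o(1))\sqrt{M/k}$, which is at least of order $M^{1/4}$. This matches the cluster jackknife standard error, including the constant. The lower bound constructs independent Gaussian clusters that inflate the variance of least squares while leaving the law of the residuals asymptotically unchanged.

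## 1 Introduction

### 1.1 Setting

Panel regressions often have many controls and dependent errors. Spector, Barber and Candès (2025), henceforth SBC, show that finite-sample inference is still possible. For units $i\le N$ and times $t\le T$, their model is

$$Y_{i,t}=Z_{i,t}\beta+X_{i,t}^\top\gamma+U_{i,t},$$

with fixed covariates and known clusters $C_1,\dots,C_M$ of units. They assume the following.

**Assumption JI (joint invariance).** For a known symmetric $P\in\mathbb R^{T\times T}$ with $P^2=I$, replacing $U_{C_m}$ by $U_{C_m}P$ in any set of clusters preserves the law of $U$.

Examples are symmetry, where $P=-I$, and local exchangeability, where $P$ swaps adjacent times. Fix $\alpha\in(0,1)$. A possibly randomized confidence set is *valid* if it covers $\beta$ with probability at least $1-\alpha$ for all $\beta,\gamma$ and all error laws satisfying JI.

SBC's mosaic intervals are valid. They require a separate regression in each cluster, and SBC list the resulting loss of power among the weaknesses of the method. We ask how much loss is unavoidable.

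Express each unit's time series in an orthonormal eigenbasis of $P$. Call the coordinates with eigenvalue $-1$ *odd* and the others *even*. Under symmetry, every coordinate is odd. Under local exchangeability, the odd coordinates are scaled differences of paired times, so unit fixed effects have no odd part. Stacking the odd coordinates gives

$$y=z\beta+\mathbf X\gamma+e\in\mathbb R^n.$$

Assumption JI says that, given the even errors, the law of $e=(e_1,\dots,e_M)$ is invariant under changing the sign of any cluster.

We take clusters of equal size $b$, so $n=Mb$. Let $w$ be the residual of $z$ on $\mathbf X$, and choose the units of $Z$ so that $\|w\|=1$. The least squares estimate is then $\hat\beta=w^\top y$. Let $Q$ project onto the orthogonal complement of the columns of $[z,\mathbf X]$, and put

$$D=\operatorname{rank}\mathbf X,\qquad r=\operatorname{rank}Q=n-D-1,\qquad k=r/b.$$

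Thus $k$ counts residual degrees of freedom in units of whole clusters. Subscripts $m$ and $S\subset[M]$ select the coordinates of those clusters. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Let $q_\alpha$ be the $1-\alpha/2$ normal quantile. An oracle who knew that $e\sim\mathcal N(0,I)$ could report $\hat\beta\pm q_\alpha$. We define the *price of validity* as

$$\rho=\frac1{2q_\alpha}\ \inf_{\mathrm{CI}\text{ valid}}\ \sup\ \mathbb E|\mathrm{CI}|.\tag{1.1}$$

Here $|\cdot|$ is Lebesgue measure and $e\sim\mathcal N(0,I)$. The supremum is over $\beta$, $\gamma$ and all fixed values of the even errors. Mosaic intervals do not depend on the even errors, and under symmetry there are none.

### 1.2 Contribution

We determine $\rho$ for random designs with large clusters.

**Assumption G (Gaussian design).** Apart from zero columns, $[z,\mathbf X]$ has i.i.d. standard normal entries before $z$ is rescaled. As $M\to\infty$, we have $b/M\to\infty$, $\log b\le M^{1/10}$ and $k\to\infty$.

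Validity and expected length are always conditional on the design. The terms $o_P$ and "with high probability" (probability tending to one) refer to the draw of the design.

**Theorem 1.1.** *Suppose Assumption G holds, and fix $\varepsilon\in(0,1)$.*

*(a) If $k\le(1-\varepsilon)\sqrt M$, then $\rho=(1+o_P(1))\sqrt{M/k}$.*

*(b) If $k\ge(1+\varepsilon)\sqrt M$, then $1\le\rho\le C(\alpha,\varepsilon)$ with high probability. If also $k/\sqrt M\to\infty$, then $\rho=1+o_P(1)$.*

A change of a few percent in the residual degrees of freedom can therefore multiply the optimal length by a factor of order $M^{1/4}$.

**Contribution 1: a lower bound.** Below the threshold, we construct independent Gaussian clusters under which $\hat\beta$ has variance about $M/k$. No test based on the residuals can asymptotically distinguish these errors from white noise (Section 2).

**Contribution 2: matching intervals.** We convert conservative quadratic variance estimates into intervals that are valid in finite samples under JI alone. The cluster jackknife then attains (a). Unbiased variance estimates attain (b), because the linear system defining them is stable all the way down to the threshold (Section 3).

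### 1.3 Implications of our results

*Mosaic intervals can be improved a long way.* SBC's augmented regression fits the odd and even data separately, and their statistic uses only the odd residuals. Under Assumption G, these vanish in any merged group of clusters with at most $D$ odd observations. If $D\ge n/6$, at most five groups contribute. Each exact one-sided randomization p-value is then at least $2^{-5}>0.025$, so the 95% mosaic set is the whole line, however the clusters are merged. By contrast, $\rho$ stays bounded until $D/n$ is about $1-M^{-1/2}$.

*Past that point, the jackknife cannot be improved.* Under white noise, the cluster jackknife overstates the variance of $\hat\beta$ by a factor of about $n/r=M/k$. Part (a) shows that no valid procedure can remove even a fixed fraction of this excess.

### 1.4 Additional related literature

First, exact regression tests with many controls exist under exchangeable errors (Lei and Bickel, 2021; Wen, Wang and Wang, 2022). Under blockwise sign symmetry, the closest work after SBC is Halkiewicz (2026). He computes the efficiency of tests that remove the controls within disjoint groups, and describes the trade-off between group size and number of signs used in Section 1.3. That analysis concerns one family of tests, whereas our lower bound covers all valid procedures.

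Second, unbiased variance estimation goes back to Hartley, Rao and Kiefer (1969) and Rao (1970). Cattaneo, Jansson and Newey (2018) and D'Adamo (2018) study it with many controls. Kolesár, Min, Wang and Zhang (2026) note the lack of general invertibility conditions under clustering. Jing and Mikusheva (2026) prove consistency when a relevant eigenvalue is bounded below by a constant, and verify this for two-way fixed effects. Our threshold lies in a different regime, where $r/n\to0$.

For $b=1$, Dobriban and Su (2018) prove generic invertibility exactly when $r(r+1)/2\ge n$, and good conditioning when $D/n$ stays below $1/2$. Our threshold is the analogous count, $r^2/2\approx Mb^2/2$. Counting alone does not say how stable the system is above the threshold, or how much variance can be hidden below it.

Third, Hansen (2025) shows that the cluster jackknife is never biased downward, and gives a Cauchy bound on its coverage under normal errors. We use the first fact and identify a regime in which the upward bias is necessary.

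Finally, several proof ideas are borrowed. Our construction modifies the golfing scheme of Gross (2011) by averaging over self-avoiding sequences, a device familiar from Massoulié (2014). It solves a random semidefinite feasibility problem akin to ellipsoid fitting (Saunderson et al., 2012; Koehler and Sohn, 2026). The validity proof conditions on influential signs, as in Diakonikolas et al. (2010). The use of side information in Section 3.3 is in the spirit of Pratt (1963).

## 2 A lower bound from hidden cluster effects

### 2.1 Errors that the residuals cannot detect

It suffices to find a covariance matrix that changes the law of $\hat\beta$ and barely changes that of $Qy$.

**Lemma 2.1.** *Let $\Sigma$ be a covariance matrix that is block diagonal by cluster. Suppose $\Sigma w=vw$ and $\|Q\Sigma Q-Q\|_F\le\delta<\min(1/2,1-\alpha)$. Then $\rho\ge\sqrt v\,q_{\alpha+\delta}/q_\alpha$.*

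Taking $\Sigma=I$ gives $\rho\ge1$. Below the threshold, $v$ can be much larger.

**Theorem 2.2.** *Suppose Assumption G holds and $k\le(1-\varepsilon)\sqrt M$. Fix $\xi\in(0,1)$. With high probability, there is a block-diagonal covariance matrix $\Sigma$ such that*

$$\Sigma w=vw,\qquad v\ge(1-\xi-o(1))M/k,\qquad\|Q\Sigma Q-Q\|_F=o_P(1).$$

*Each block has one eigenvalue $v$, and its other eigenvalues lie in $[\xi/2,2]$.*

Since $\xi$ is arbitrary, this proves the lower bound in Theorem 1.1(a).

**Remark.** The argument uses coverage only when the odd errors are independent, centered Gaussian clusters. The lower bound therefore also applies to methods that rely on cluster independence.

### 2.2 Key technical ingredient: fitting a matrix with bounded blocks

The construction first adds a random effect of variance $\lambda$ in the direction $w_m$ of each cluster. This adds $\lambda$ to the variance of $\hat\beta$. It also changes the residual covariance by a matrix of rank at most $M$ and norm about $\lambda k/M$. We cancel this change by adjusting the covariance in the other directions of each cluster. The adjustments must have norm below one to preserve positivity, and the next result controls that norm.

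**Proposition 2.3.** *Let $G_1,\dots,G_M$ be independent $r\times b$ standard Gaussian matrices. Suppose $b/M\to\infty$, $\log b\le M^{1/10}$ and $1\le r/b\le(1-\varepsilon)\sqrt M$. For any nonrandom symmetric $R$ with $\|R\|\le1$ and rank at most $M$, there are random symmetric matrices $\Delta_m$ with*

$$\max_m\|\Delta_m\|\le1+o_P(1),\qquad\Big\|R-\frac1{Mb}\sum_mG_m\Delta_mG_m^\top\Big\|_F=o_P(1).$$

*The error terms are uniform in $R$.*

To see where the threshold comes from, note that one cluster gives an unbiased fit to $R$ with relative Frobenius error about $k$. Averaging over clusters reduces this to $k/\sqrt M$. When this ratio is below one, we can repeatedly fit the remainder. Reserving fresh clusters for each round would lose a logarithmic factor, so the proof instead averages over all sequences of distinct clusters.

## 3 Intervals that attain the bound

### 3.1 A finite-sample valid interval

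For an integer $K$ and $\mu\in(0,1/2]$, consider the observable design condition

$$\|(n/r)Q_{SS}-I\|\le\mu\quad\text{whenever }1\le|S|\le K.\tag{3.1}$$

Put $d^S=Q_{\cdot S}Q_{SS}^{-1}w_S$, with $d^\emptyset=0$ and $d^m=d^{\{m\}}$. Then $Qd^S=d^S$, and $d^S$ agrees with $w$ on $S$. The quantity $\langle d^S,y\rangle=\langle d^S,e\rangle$ is the change in $\hat\beta$ caused by deleting the clusters in $S$.

For $|S|\le K$, let $\hat V_S$ be a polynomial in $y$ of degree at most two. Its coefficients may depend on the design and the even data. We call the family $(\hat V_S)$ *conservative* if

$$\mathbb E\hat V_S\ge\mathbb E(\hat\beta-\beta)^2$$

for all $S,\beta,\gamma$, whenever $e$ is obtained from a fixed vector by giving independent uniform signs to the clusters outside $S$.

Let $\hat\sigma^2=\|Qy\|^2/r$. For a constant $\kappa\ge0$, define

$$\Gamma^2=\max_{|S|\le K}\max\big\{\langle d^S,y\rangle^2,\ |\hat V_S-\kappa\hat\sigma^2|\big\},\qquad \mathrm{CI}=\hat\beta\pm\big\{(q_\alpha+\eta)\sqrt\kappa\,\hat\sigma+C\,\Gamma\big\}.\tag{3.2}$$

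The interval uses $\kappa\hat\sigma^2$ as a working variance. It widens if a few clusters are influential or if the conservative estimates disagree with the working variance.

**Theorem 3.1 (finite-sample validity).** *For every $\alpha\in(0,1)$ and $\eta>0$, there are $K,\mu,C$ depending only on $\alpha,\eta$ with the following property. For every design satisfying (3.1), every $\kappa\ge0$ and every conservative family, the interval (3.2) is valid.*

### 3.2 Length on each side of the threshold

We use two conservative families. The first is based on the cluster jackknife:

$$\hat V_S=\sum_m\langle d^m,y\rangle^2+\langle d^S,y\rangle^2,\qquad\kappa=\sum_m\|d^m\|^2.\tag{3.3}$$

The second consists of Rao's minimum-norm unbiased estimates, computed after merging a few clusters. Let $\mathcal D_S$ be the space of symmetric $n\times n$ matrices that are block diagonal once the clusters in $S$ are merged. The next result shows that these estimates exist and are stable.

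**Proposition 3.2.** *Suppose Assumption G holds and $k\ge(1+\varepsilon)\sqrt M$. Put $\Lambda=\lceil\log^3M\rceil$. There is $c=c(\varepsilon)>0$ such that, with high probability,*

$$\|Q\Delta Q\|_F\ge c\,(r/n)\|\Delta\|_F\quad\text{for all }|S|\le\Lambda\text{ and }\Delta\in\mathcal D_S.$$

**Theorem 3.3 (length).** *Suppose Assumption G holds, fix $\eta>0$, and let $e\sim\mathcal N(0,I)$. Then (3.1) holds with high probability. Moreover:*

*(a) The choice (3.3) is conservative and gives $\mathbb E|\mathrm{CI}|\le(2q_\alpha+2\eta+o_P(1))\sqrt{M/k}$.*

*(b) If $k\ge(1+\varepsilon)\sqrt M$, then with high probability some conservative family, with $\kappa=1$, gives*

$$\mathbb E|\mathrm{CI}|\le2q_\alpha+2\eta+C(\alpha,\eta,\varepsilon)(\sqrt M/k)^{1/2}+o_P(1).$$

*In both cases, the length depends on the outcomes only through $Qe$.*

Since $\eta$ is arbitrary, this completes the proof of Theorem 1.1.

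### 3.3 What the even data can add

Assumption JI says nothing about the even errors, and mosaic intervals discard the even data. Yet those data can shorten a valid interval by an unbounded factor when they happen to be informative. The supremum over even errors in (1.1) therefore matters.

**Proposition 3.4.** *Consider local exchangeability with $T$ even and all panel covariates i.i.d. standard normal. Suppose Assumption G holds and $k\ge\log M$. There is a valid interval whose expected length under i.i.d. standard normal errors $U_{i,t}$ is $O_P(1)$, uniformly in $\beta,\gamma$.*

Under these same errors, if $k\le(1-\varepsilon)\sqrt M$, every valid procedure that uses only the odd data has worst-case expected length at least of order $\sqrt{M/k}$.

## 4 Discussion

For Gaussian designs with large clusters, finite-sample validity has a bounded price above the dimension threshold for identifying the cluster covariances. Just below it, the price is the full conservativeness of the jackknife. Several limitations remain.

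- *Computation.* The constants $K$ and $C$ from our proof are very large. The interval (3.2) establishes what is achievable and is not a practical replacement for mosaic intervals.
- *Designs.* Theorem 1.1 concerns Gaussian controls shared by equal-sized clusters. Structured controls, such as cluster-specific ones, can behave differently.
- *Cluster sizes.* We do not determine the price when $b=O(M)$. The upper restriction on $b$ enters only through logarithmic factors in matrix concentration bounds.
- *The critical window.* We do not treat $k/\sqrt M\to1$, or find the exact constant when $k/\sqrt M$ has a finite limit above one.

## A Proof of finite-sample validity

The standard inequalities (T1)–(T6) used below are stated in Appendix D.

### A.1 Quadratic polynomials on thick sets

Call a subset of a discrete cube $\{\pm1\}^p$ *$(L,\delta)$-thick* if it occupies at least a fraction $\delta$ of every subcube obtained by fixing at most $L$ coordinates.

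**Lemma A.1.** *For each $\delta\in(0,1)$ there are $L$ and $C_1$ such that $(\mathbb Ef^2)^{1/2}\le C_1\max_A|f|$ for every $(L,\delta)$-thick set $A$ and every polynomial $f$ of degree at most two.*

*Proof.* Take $f$ multilinear with $\mathbb Ef^2=1$, and suppose $|f|\le a\le1/2$ on $A$. We derive a contradiction when $a$ is small enough in terms of $\delta$.

The influences $\mathbb E(\partial_if)^2$ sum to at most 2. Hence at most $L=\lceil2/\tau\rceil$ of them exceed $\tau$, a constant chosen below. Condition on the values $x$ of those coordinates. Let $m_x$, $\sigma_x^2$ and $\iota_x$ be the mean, variance and largest influence of the restricted polynomial.

Thickness gives $\sigma_x^2\ge\delta(|m_x|-a)_+^2$, so $m_x^2\le2a^2+2\sigma_x^2/\delta$. Since $\mathbb E(m_x^2+\sigma_x^2)=1$, we get $\mathbb E\sigma_x^2\ge\delta/6$.

Each $\partial_if$ is affine, so its fourth moment is at most three times its squared second moment. By Jensen's inequality, summing over the free coordinates,

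$$\mathbb E\iota_x^2\le\sum_i\mathbb E(\partial_if)^4\le6\tau.$$

For small $\tau$, it follows that $\mathbb E[\sigma_x^2-\tau^{-1/4}\iota_x]\ge\delta/12$. Some $x$ therefore has $\sigma_x^2\ge\delta/12$ and $\iota_x\le\tau^{1/4}\sigma_x^2$. On that subcube, thickness and (T6) give

$$\delta\le\mathbb P(|f|\le a\mid x)\le C_0\big\{(a\sqrt{12/\delta})^{1/2}+\tau^{1/64}\big\}.$$

This fails when $\tau$ and $a$ are small enough. ∎

### A.2 Proof of Theorem 3.1

Let $\alpha'=\mathbb P(|\mathcal N(0,1)|>q_\alpha+\eta/2)$ and $\delta=(\alpha-\alpha')/3$. Take $L,C_1$ from Lemma A.1 with $\delta/2$ in place of $\delta$, and put

$$K=1+L\lceil2^L\log(1/\delta)\rceil,\qquad C_2=(2^{L+1}/\delta)^{1/2},\qquad C=C_2/\xi,\qquad\mu=\xi\sqrt{\delta/8}.$$

The small constant $\xi$ is chosen in Step 3.

Condition on the even errors and on the orbit of $e$ under sign changes. Then $e_m=s_m\bar e_m$, with $\bar e$ fixed and $s$ uniform on $\{\pm1\}^M$. Write

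$$\ell=\hat\beta-\beta=\sum_ms_mt_m,\qquad t_m=w_m^\top\bar e_m.$$

Let $A$ be the set of signs for which the interval misses $\beta$.

**Step 1: the working variance is nearly constant.** By (3.1), $\|Qe\|^2$ has mean at least $(r/2n)\|\bar e\|^2$. Its variance is

$$2\sum_{m\ne m'}(\bar e_m^\top Q_{mm'}\bar e_{m'})^2\le2\mu^2(r/n)^2\|\bar e\|^4.$$

Put $g=\kappa\hat\sigma^2$ and $\bar g=\mathbb Eg$. By Chebyshev's inequality, the set $A'=A\cap\{|g-\bar g|\le\xi\bar g\}$ satisfies $\mathbb P(A)\le\mathbb P(A')+\delta$.

**Step 2: partitioning the cube.** Start with the whole cube as one cell. Call a cell *thin* if $A'$ has density below $\delta$ in it, and *thick* if $A'$ is $(L,\delta)$-thick in it. Split any other cell along at most $L$ coordinates that witness the failure of thickness. At least a fraction $2^{-L}$ of that cell becomes thin.

After $\lceil2^L\log(1/\delta)\rceil$ rounds, the unclassified cells have total probability at most $\delta$. Every cell fixes at most $K-1$ signs.

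**Step 3: thick cells.** Work conditionally on a thick cell, and let $H$ index its fixed signs. Put

$$t_0=\sum_{m\in H}s_mt_m,\qquad v^2=\mathbb E\ell^2=t_0^2+\sum_{m\notin H}t_m^2.$$

We have $v>0$, because $\ell\ne0$ on $A$. By Chebyshev's inequality, $A''=A'\cap\{|\ell|\le C_2v\}$ is $(L,\delta/2)$-thick in the cell. On $A''$ we have $\Gamma\le|\ell|/C\le\xi v$.

Apply Lemma A.1 to $\hat V_H-\bar g$. Since the family is conservative,

$$v^2-\bar g\le\mathbb E(\hat V_H-\bar g)\le C_1(\xi^2v^2+\xi\bar g).$$

Thus $\bar g\ge v^2(1-C_1\xi^2)/(1+C_1\xi)$. For small $\xi$, every point of $A'$ in the cell therefore satisfies

$$|\ell|>(q_\alpha+\eta)\sqrt{(1-\xi)\bar g}\ge(q_\alpha+\eta/2)v.$$

Next apply the lemma to $\langle d^H,e\rangle$, whose constant term is $t_0$. For $m\notin H$, apply it also to $\langle d^{H\cup\{m\}},e\rangle$, whose coefficient on $s_m$ is $t_m$. This bounds $|t_0|$ and all these $|t_m|$ by $C_1\xi v$. By the Berry–Esseen theorem, $A'$ has density at most $\alpha'+\delta$ in the cell once $\xi$ is small enough in terms of $\alpha,\eta$.

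Summing over the cells gives $\mathbb P(A)\le\alpha'+3\delta=\alpha$. ∎

## B Main proof details for the lower bound

In Appendices B and C, $M$ is large, and unnamed constants may change from line to line.

### B.1 Proof of Lemma 2.1

Take a valid confidence set with worst-case expected length $\mathcal L$. For each parameter value, choose the even errors so that the even part of $Y$ is zero. The set then depends on the data only through $y$, and it has coverage at least $1-\alpha$ when $e\sim\mathcal N(0,\Sigma)$.

Under that law, $w^\top e\sim\mathcal N(0,v)$ is independent of $Qe$, because $Q\Sigma w=0$. The Kullback–Leibler divergence of the law of $Qe$ from $\mathcal N(0,Q)$ is at most $\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta$.

Keep $D$ independent columns of $\mathbf X$ and set the other coefficients to zero. Draw $\vartheta=(\beta,\gamma)$ uniformly from $[-a,a]^{D+1}$. The data are equivalent to $(\hat\vartheta,Qe)$, where the least squares estimate $\hat\vartheta$ is $\vartheta$ plus a linear function of $e$. As $a\to\infty$, a fixed shift changes the prior by $o(1)$ in total variation. So for any law of $e$, the law of $(\hat\vartheta,e)$ is within $o(1)$ of the product of the prior and the law of $e$.

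Let $\pi$ be the product of the prior and $\mathcal N(0,Q)$. Let $h(x)=\mathbb P(|\mathcal N(0,v)|\le x/2)$, which is the largest $\mathcal N(0,v)$ probability of a set of measure $x$. Coverage under $\Sigma$ gives

$$1-\alpha\le\mathbb E_\pi h(|\mathrm{CI}|)+\delta+o(1).$$

When $e\sim\mathcal N(0,I)$, the law of the data is within $o(1)$ of $\pi$. Since $h$ is bounded, increasing and concave, $\mathbb E_\pi h(|\mathrm{CI}|)\le h(\mathcal L)+o(1)$. Hence $h(\mathcal L)\ge1-\alpha-\delta$, that is, $\mathcal L\ge2\sqrt v\,q_{\alpha+\delta}$. ∎

### B.2 Proof of Theorem 2.2

Given $w$, the range of $Q$ is a uniformly random $r$-dimensional subspace of $w^\perp$. Realize it as the row space of $\bar G=G^\circ(I-ww^\top)$, where $G^\circ$ is an $r\times n$ standard Gaussian matrix.

In each cluster, use an orthonormal basis starting with $w_m/\|w_m\|$. The last $b-1$ columns of $\bar G$ in cluster $m$ then form a standard Gaussian matrix $G_m$. The $M$ first columns form a matrix $H$, which is an $r\times M$ standard Gaussian matrix times a projection. The matrices $H,G_1,\dots,G_M$ are independent. By (T1), with high probability,

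$$\|H\|^2\le(\sqrt r+2\sqrt M)^2=(1+o(1))r,\qquad\bar G\bar G^\top\succeq(n/2)I.$$

Condition on $H$ and apply Proposition 2.3 to $R=HH^\top/\|H\|^2$, with $b-1$ and $\varepsilon/2$ in place of $b$ and $\varepsilon$. Define

$$\lambda=\frac{(1-\xi)M(b-1)}{\|H\|^2},\qquad\Sigma_{mm}=\begin{pmatrix}1+\lambda&0\\0&I-(1-\xi)\Delta_m\end{pmatrix}.$$

The claims about $v=1+\lambda$ and the eigenvalues follow directly. Moreover,

$$\bar G(\Sigma-I)\bar G^\top=(1-\xi)\Big\{M(b-1)R-\sum_mG_m\Delta_mG_m^\top\Big\}$$

has Frobenius norm $o_P(n)$. Hence $\|Q(\Sigma-I)Q\|_F\le(2/n)\|\bar G(\Sigma-I)\bar G^\top\|_F=o_P(1)$. ∎

### B.3 Proof of Proposition 2.3

Put $k=r/b$, $J=\lceil4\varepsilon^{-1}\log M\rceil$ and $\theta=\sqrt{1-\varepsilon/2}$. Write $G_A$ for the concatenation of the $G_m$ with $m\in A$. Note that $\|R\|_F^2\le M$.

**Step 1: the construction.** For a symmetric $r\times r$ matrix $W$, define

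$$\Psi_mW=\frac{G_m^\top WG_m-\operatorname{tr}(W)I_b}{b+1},\qquad\Phi_mW=\frac{G_m(\Psi_mW)G_m^\top}b,\qquad\mathcal T_mW=W-\Phi_mW.$$

A standard Gaussian vector satisfies $\mathbb E[gg^\top Wgg^\top]=2W+\operatorname{tr}(W)I$. For fixed $W$, this gives

$$\mathbb E\mathcal T_mW=0,\qquad\mathbb E\|\Psi_mW\|_F^2=\tfrac b{b+1}\|W\|_F^2.\tag{B.1}$$

For $S\subset[M]$, let $R_j(S)$ be the average of $\mathcal T_{m_j}\cdots\mathcal T_{m_1}R$ over all sequences of $j$ distinct elements of $S$. In particular, $R_0(S)=R$. Set

$$W_m=\sum_{j=0}^{J-1}R_j([M]\setminus m),\qquad\Delta_m=\Psi_mW_m.$$

The average over $m$ of $R_j([M]\setminus m)$ is $R_j([M])$. The average of $\mathcal T_mR_j([M]\setminus m)$ is $R_{j+1}([M])$. The sum over $j$ therefore telescopes:

$$\frac1{Mb}\sum_mG_m\Delta_mG_m^\top=\frac1M\sum_m\Phi_mW_m=R-R_J([M]).\tag{B.2}$$

**Step 2: the remainder decays geometrically.** For $|A|=j\le J$, let $O_A$ be the sum of $\mathcal T_{m_j}\cdots\mathcal T_{m_1}R$ over all orderings of $A$. Put $a_j^2=\mathbb E\|O_A\|_F^2$. Since $O_A=\sum_{m\in A}\mathcal T_mO_{A\setminus m}$,

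$$\|O_A\|_F\le\sum_{m\in A}\|O_{A\setminus m}\|_F+\frac{\|G_A\|^2}b\,\Xi,\qquad\Xi^2=\sum_{m\in A}\|\Psi_mO_{A\setminus m}\|_F^2.$$

Here we wrote the sum of the $\Phi_m$ terms as $G_A\operatorname{diag}(\Psi_mO_{A\setminus m})G_A^\top/b$. As $O_{A\setminus m}$ is independent of $G_m$, (B.1) gives $\|\Xi\|_{L^2}\le\sqrt j\,a_{j-1}$.

Let $k'=(\sqrt k+2\sqrt J)^2$. By (T1), $\|G_A\|^2/b\le k'$ except with probability $e^{-Jb/2}$, and

$$\big\|(\|G_A\|^2/b-k')_+\big\|_{L^4}\le Ck'e^{-Jb/16}\le9^{-J}.$$

The variable $\Xi$ is the norm of a vector of polynomials of degree at most $4J$. So (T3) gives $\|\Xi\|_{L^4}\le9^J\|\Xi\|_{L^2}$. By Hölder's inequality,

$$a_j\le\big(j+(k'+1)\sqrt j\big)a_{j-1}\le\sqrt j\,\bar k\,a_{j-1},\qquad\bar k=k'+1+\sqrt J\le(1-\varepsilon+o(1))\sqrt M.$$

Thus $a_j^2\le j!\,\bar k^{2j}M$.

If $m\in A$, every term of $O_A$ contains $\mathcal T_m$ exactly once. So $O_A$ has mean zero given the other matrices, and distinct $O_A$ are orthogonal in $L^2$. For $s=|S|\ge(1-\varepsilon)M$, we obtain

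$$\mathbb E\|R_j(S)\|_F^2=\frac{a_j^2}{j!\,s(s-1)\cdots(s-j+1)}\le\Big(\frac{\bar k^2}{s-J}\Big)^jM\le\theta^{2j}M.\tag{B.3}$$

At $j=J$, this is at most $1/M$. Together with (B.2), it proves the Frobenius claim.

**Step 3: a batch of clusters contracts the operator norm.** Define the norm $\mathsf N(W)=\|W\|+\|W\|_F/\sqrt b$. Apply (T2) with $u=4tb$ on a $1/4$-net of the unit sphere in $\mathbb R^b$ of size at most $9^b$. For fixed $W$ and $t\ge1$, this gives

$$\mathbb P\big(\|\Psi_mW\|>16t\,\mathsf N(W)\big)\le e^{-tb}.\tag{B.4}$$

Let $B$ contain $M'=\lfloor\varepsilon M/(3J)\rfloor\ge k$ clusters. Then

$$\Big\|\sum_{m\in B}(\Phi_mW)^2\Big\|^{1/2}\le b^{-1}\|G_B\|\max_{m\in B}\big(\|G_m\|\,\|\Psi_mW\|\big).$$

By (T1), (B.4) and $b\ge M$, the right side has mean at most $C\sqrt{kM'}\,\mathsf N(W)$. Symmetrization and (T4) yield

$$\mathbb E\Big\|\frac1{M'}\sum_{m\in B}\mathcal T_mW\Big\|\le\zeta\,\mathsf N(W),\qquad\zeta=C\sqrt{\frac{k\log(2r)}{M'}}\to0.\tag{B.5}$$

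**Step 4: all the $W_m$ are close to $R$.** The matrix $R_j(S)$ equals the average, over $B\subset S$ of size $M'$, of

$$\frac1{M'}\sum_{m\in B}\mathcal T_mR_{j-1}(S\setminus B).$$

Indeed, this average weights all sequences of distinct indices equally. Write $u_j(s)=\mathbb E\,\mathsf N(R_j(S))$ for $|S|=s\ge(1-\varepsilon)M$. By independence, (B.3) and (B.5),

$$u_j(s)\le\zeta\,u_{j-1}(s-M')+\theta^j\sqrt{M/b},\qquad u_0\le1+\sqrt{M/b}.$$

Take $s_0=\lfloor(1-\varepsilon/2)M\rfloor$. Since $s_0-JM'\ge(1-\varepsilon)M$, we may iterate to get

$$\sum_{j=1}^{J-1}u_j(s_0)\le\frac\zeta{1-\zeta}+\frac{\sqrt{M/b}}{(1-\zeta)(1-\theta)}\to0.$$

Now $R_j([M]\setminus m)$ is the average of $R_j(S)$ over the sets of size $s_0$ that avoid $m$. These form at least a fraction $\varepsilon/2$ of all sets of that size. Hence $\max_m\mathsf N(R_j([M]\setminus m))$ is at most $2/\varepsilon$ times the average of $\mathsf N(R_j(S))$ over all sets of size $s_0$. It follows that

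$$\mathbb E\max_m\mathsf N(W_m-R)\le\frac2\varepsilon\sum_{j=1}^{J-1}u_j(s_0)\to0.$$

**Step 5: conclusion.** Each $W_m$ is independent of $G_m$. So (B.4) and a union bound give $\max_m\|\Psi_m(W_m-R)\|=o_P(1)$. Since $R$ has rank at most $M$, (T1) also gives, with high probability,

$$\max_m\|\Psi_mR\|\le\frac{(\sqrt b+2\sqrt M)^2+M}{b+1}=1+o(1).$$

Adding these two bounds proves the operator norm claim. ∎

## C Main proof details for the upper bounds

### C.1 Proofs of Theorem 3.3 and Proposition 3.4

**Step 1: the design.** The vector $w$ is uniform on the sphere. By (T5) and a union bound, $\max_m|M\|w_m\|^2-1|=o_P(1)$.

Next apply (T5) to $Q$, using nets of size at most $9^{Kb}$ for each of the at most $(M+1)^K$ sets $S$. Since $r/b\to\infty$ and $b\ge M$, condition (3.1) holds with $\mu=o_P(1)$. Restrict to a high-probability event on which both errors are $o(1)$. Uniformly over $|S|\le K$ and $m\ne m'$,

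$$\|d^S\|^2=w_S^\top Q_{SS}^{-1}w_S=(1+o(1))|S|/k,$$

$$\langle d^m,d^{m'}\rangle=w_m^\top Q_{mm}^{-1}Q_{mm'}Q_{m'm'}^{-1}w_{m'}=o(1/k).$$

For $e\sim\mathcal N(0,I)$, we consequently have

$$\mathbb E\max_{|S|\le K}\langle d^S,e\rangle^2=O\Big(\frac{\log M}k\Big),\qquad\mathbb E|\hat\sigma^2-1|\le\sqrt{2/r}.\tag{C.1}$$

Also, $\mathbb E|\mathrm{CI}|\le2(q_\alpha+\eta)\sqrt\kappa+2C(\mathbb E\Gamma^2)^{1/2}$. It remains to check conservativeness and bound $\mathbb E\Gamma^2$.

**Step 2: the jackknife.** Randomize the signs outside $S$, and use the notation of Appendix A.2 with $H=S$. Then $\langle d^S,e\rangle$ has mean $t_0$. For $m\notin S$, $\langle d^m,e\rangle$ has coefficient $t_m$ on $s_m$. So $\mathbb E\hat V_S\ge t_0^2+\sum_{m\notin S}t_m^2$, and (3.3) is conservative.

By Step 1, $\kappa=(1+o(1))M/k$. Under white noise, $\hat V_\emptyset$ has mean $\kappa$ and variance $2\sum_{m,m'}\langle d^m,d^{m'}\rangle^2=o(\kappa^2)$. With (C.1), this gives $\mathbb E\Gamma^2=o(\kappa)$ and proves Theorem 3.3(a).

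**Step 3: unbiased estimates.** Work on the event of Proposition 3.2. For $|S|\le\Lambda$ and $\Delta\in\mathcal D_S$,

$$|w^\top\Delta w|\le\Big(\|w_S\|^4+\sum_m\|w_m\|^4\Big)^{1/2}\|\Delta\|_F\le\nu\|Q\Delta Q\|_F,\qquad\nu=\frac{\sqrt{2M}}{ck}.$$

By the Riesz representation theorem, the affine set

$$\mathcal B_S=\{B=B^\top=QBQ:\ \operatorname{tr}(B\Delta)=w^\top\Delta w\text{ for all }\Delta\in\mathcal D_S\}$$

has an element of Frobenius norm at most $\nu$. Let $B_S$ be its element of least norm. Since $I\in\mathcal D_S$, we have $\operatorname{tr}B_S=1$. The sets $\mathcal B_S$ shrink as $S$ grows, so

$$\|B_{S'}-B_S\|_F^2=\|B_{S'}\|_F^2-\|B_S\|_F^2\quad\text{for }S\subset S'.$$

Start from $S_0=\emptyset$. While adding at most $K$ clusters can increase $\|B_{S_0}\|_F^2$ by more than $2K\nu^2/\Lambda$, add them. This stops after fewer than $\Lambda/(2K)$ steps. Then $|S_0|\le\Lambda/2$, and

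$$\|B_{S_0\cup S}-B_{S_0}\|_F\le\nu\sqrt{2K/\Lambda}\quad\text{for all }|S|\le K.$$

Set $\hat V_S=y^\top B_{S_0\cup S}\,y$. Its matrix agrees with $ww^\top$ on the block $S\times S$ and on every cluster block, so the family is conservative.

Under white noise, $\mathbb E|\hat V_\emptyset-1|\le\sqrt2\,\nu$. The differences $\hat V_S-\hat V_\emptyset$ have mean zero, so (T2) and a union bound give

$$\mathbb E\max_S|\hat V_S-\hat V_\emptyset|=O(\nu\log M/\sqrt\Lambda)=o(1).$$

With (C.1), we obtain $\mathbb E\Gamma^2\le\sqrt2\,\nu+o(1)$. This proves Theorem 3.3(b).

**Step 4: the even data.** For Proposition 3.4, let $\tilde\beta$ be the least squares estimate from the even data. Report the whole line if (3.1) fails. Otherwise use (3.2) with

$$\kappa=0,\qquad\hat V_S=(\hat\beta-\tilde\beta)^2+\langle d^S,y\rangle^2.$$

Sign changes leave $\tilde\beta$ fixed. The two terms therefore have means at least $\sum_{m\notin S}t_m^2$ and $t_0^2$, so the family is conservative.

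Under i.i.d. errors, $\operatorname{Var}\tilde\beta/\operatorname{Var}\hat\beta$ is a ratio of two $\chi^2_{r+1}$ variables determined by the design. It is $1+o_P(1)$. By (C.1) and $k\ge\log M$, we get $\mathbb E\Gamma^2=O_P(1)$. ∎

### C.2 Proof of Proposition 3.2

Realize $Q$ as the projection onto the row space of an $r\times n$ standard Gaussian matrix $G$. With high probability $\|G\|^2\le9n$, and then $\|G\Delta G^\top\|_F\le9n\|Q\Delta Q\|_F$. It suffices to prove $\|G\Delta G^\top\|_F\ge c'r\|\Delta\|_F$.

Set aside two groups $G',G''$ of $r_1=\lfloor\varepsilon r/10\rfloor$ rows each. Call the other rows $g_1,\dots,g_{r_0}$. Define

$$\mathcal A\Delta=(g_i^\top\Delta g_j)_{i<j},\qquad\mathcal A'\Delta=G'\Delta G''^\top.$$

Both consist of entries of $G\Delta G^\top$. We show that $\mathcal A$ controls all but a small subspace, and that $\mathcal A'$ controls this subspace.

**Step 1: an approximate left inverse of $\mathcal A$.** Let $n_0=\binom{r_0}2$ and $n_1=\dim\mathcal D_\emptyset=Mb(b+1)/2$. Since $(1-\varepsilon/5)^2(1+\varepsilon)>1$, we have $n_0\ge(1+\varepsilon)n_1$. In particular, $n_0-n_1$ is of order $r^2$.

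Let $\mathcal A_m$ be the restriction of $\mathcal A$ to the $m$th diagonal block. Let $F_m$ project onto the orthogonal complement of the ranges of the other $\mathcal A_{m'}$. Then $F_m$ is independent of $\mathcal A_m$, and $f_m=\operatorname{tr}F_m\ge n_0-n_1$. For fixed symmetric $\Delta$, the entries of $\mathcal A\Delta$ are centered and uncorrelated, with variance $\|\Delta\|_F^2$. Hence $H_m=\mathcal A_m^\top F_m\mathcal A_m$ has conditional mean $f_mI$.

Let $G_m$ be the $r_0\times b$ matrix defining $\mathcal A_m$, and let $\partial$ range over derivatives in its entries. Identify $x\in\mathbb R^{n_0}$ with a strictly upper triangular matrix $W$. Then $\mathcal A_m^\top x$ is the symmetric part of $G_m^\top WG_m$, so

$$\sum_\partial\|(\partial\mathcal A_m)^\top x\|^2\le2b\big(\|WG_m\|_F^2+\|G_m^\top W\|_F^2\big)\le4b\|G_m\|^2\|x\|^2.$$

Apply this to the columns of $F_m\mathcal A_m$, and use $\|\mathcal A_m\|_F^2\le b^2\|G_m\|^4$. The Gaussian Poincaré inequality gives

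$$\mathbb E\|H_m-f_mI\|_F^2\le\mathbb E\sum_\partial\|\partial H_m\|_F^2\le16b^3\,\mathbb E\|G_m\|^6\le Cb^3r^3.$$

Define $\mathcal R:\mathbb R^{n_0}\to\mathcal D_\emptyset$ by $(\mathcal Rx)_m=\mathcal A_m^\top F_mx/f_m$. On $\mathcal D_\emptyset$, the map $\mathcal R\mathcal A$ is block diagonal with blocks $H_m/f_m$. Therefore

$$\mathbb E\|\mathcal R\mathcal A-I\|_F^2\le CMb^3/r=o(r^2),\qquad\|\mathcal R\|_F^2\le\frac{\operatorname{tr}(\mathcal R\mathcal A)}{n_0-n_1}\le\frac1\varepsilon+o_P(1).$$

**Step 2: few singular values are small.** Let $\tau=\varepsilon^{3/2}/50$. Let $\mathcal U_S\subset\mathcal D_S$ be spanned by the right singular vectors of $\mathcal A|_{\mathcal D_S}$ with singular value at most $\tau r$. If $\Pi$ projects onto $\mathcal U_S\cap\mathcal D_\emptyset$, then

$$\|\Pi\|_F\le\|\mathcal R\|_F\|\mathcal A\Pi\|+\|\mathcal R\mathcal A-I\|_F\le(\varepsilon/50+o_P(1))r.$$

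The codimension of $\mathcal D_\emptyset$ in $\mathcal D_S$ is at most $\Lambda^2b^2=o(r^2)$. So with high probability, $\sqrt{\dim\mathcal U_S}\le r_1/4$ for all $|S|\le\Lambda$ simultaneously.

**Step 3: the reserved rows.** Fix a subspace $\mathcal U\subset\mathcal D_S$ with orthonormal basis $\Delta_1,\dots,\Delta_p$. Note that $p\le r^2$. We claim that, except with probability $O(e^{-M^{1/4}})$,

$$r_1-\sqrt p-o(r)\le\|\mathcal A'\Delta\|_F\le r_1+\sqrt p+o(r)\quad\text{for all unit }\Delta\in\mathcal U.\tag{C.2}$$

The error terms are uniform in $S$ and $\mathcal U$.

Let $B$ range over the blocks of $\mathcal D_S$, each of size at most $\Lambda b=o(r)$. Extend the $\Delta_l$ to an orthonormal basis of all matrices supported on these blocks. Evaluating the resulting sum in the standard basis shows that, for any matrix $F$ and vector $x$,

$$\sum_l\|F\Delta_lx\|^2\le\max_B\|F_{\cdot B}\|_F^2\,\|x\|^2.\tag{C.3}$$

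In particular, $\Omega=\sum_l\Delta_l^2$ has $\|\Omega\|\le\Lambda b$ and $\operatorname{tr}\Omega=p$. By (T1), within the stated failure probability, every $G''_{\cdot B}$ has all singular values $(1+o(1))\sqrt{r_1}$, and

$$\|G''\Omega^{1/2}\|\le\sqrt p+2\sqrt{\Lambda br_1}=\sqrt p+o(r).$$

Condition on such a $G''$. Then $\mathbf M=\mathcal A'|_{\mathcal U}$ is a centered Gaussian matrix, whose parameters in Lemma D.1 are as follows.

- Since $\mathbb E\|\mathbf M\Delta\|^2=r_1\|G''\Delta\|_F^2$, we may take $a_\pm=(1+o(1))r_1$.
- Since $\mathbb E\mathbf M\mathbf M^\top=I\otimes G''\Omega G''^\top$, we may take $a_0=\sqrt p+o(r)$.
- By (C.3) with $F=G''$, we may take $v^2=2\Lambda br_1\le2r^2\Lambda/k$.

Choose $t=M^{1/8}$. Since $k\ge\sqrt M$ and $\log r=O(M^{1/10})$, the error in Lemma D.1 is at most

$$Cr\big\{(\Lambda/k)^{1/4}\log^{3/4}r+(\Lambda/k)^{1/2}M^{1/8}\big\}=o(r).$$

This proves (C.2).

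**Step 4: combining the bounds.** The spaces $\mathcal U_S$ are independent of $G',G''$, and there are $e^{O(\log^4M)}$ sets $S$. Apply (C.2) to every $\mathcal U_S$ and every $\mathcal D_S$. With high probability, $\mathcal A'$ is bounded below by $r_1/2$ on each $\mathcal U_S$, and above by $2r$ on each $\mathcal D_S$.

Take a unit $\Delta\in\mathcal D_S$, and let $x$ be its distance from $\mathcal U_S$. If $x\ge r_1/(16r)$, then $\|\mathcal A\Delta\|\ge\tau rx\ge\tau r_1/16$. Otherwise, $\|\mathcal A'\Delta\|_F\ge r_1/4-2rx\ge r_1/8$. Both bounds are of order $r$. ∎

## D Technical results

### D.1 Standard inequalities

For (T1)–(T5), see Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

**(T1)** Let $G$ be a $p\times q$ standard Gaussian matrix. For fixed $F$, we have $\|GF\|\le\|F\|_F+(\sqrt p+t)\|F\|$ except with probability $e^{-t^2/2}$. If $q\le p$, all singular values of $G$ lie in $\sqrt p\pm(\sqrt q+t)$ except with probability $2e^{-t^2/2}$.

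**(T2)** For symmetric $W$ and standard Gaussian $g$, we have $|g^\top Wg-\operatorname{tr}W|\le2\|W\|_F\sqrt u+2\|W\|u$ except with probability $2e^{-u}$.

**(T3)** A polynomial $f$ of degree $d$ in Gaussian variables satisfies $\|f\|_{L^4}\le3^{d/2}\|f\|_{L^2}$. By Minkowski's inequality, so does the Euclidean norm of a vector of such polynomials.

**(T4)** For symmetric $r\times r$ matrices $A_m$ and independent uniform signs, $\mathbb E\|\sum_ms_mA_m\|\le C\sqrt{\log(2r)}\,\|\sum_mA_m^2\|^{1/2}$.

**(T5)** Let $\Pi$ be a uniformly random projection of rank $d$ in $\mathbb R^n$, and let $x$ be a unit vector. For $\mu\in(0,1)$, we have $|(n/d)\|\Pi x\|^2-1|\le\mu$ except with probability $2e^{-c\mu^2d}$.

**(T6)** Let $f$ be a multilinear polynomial of degree at most two in uniform signs, with variance one and all influences at most $\tau$. Then $\mathbb P(|f|\le a)\le C_0(a^{1/2}+\tau^{1/16})$ for an absolute constant $C_0$. This combines Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010) with Theorem 8 of Carbery and Wright (2001).

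### D.2 Singular values of structured Gaussian matrices

The next lemma is a consequence of Bandeira, Boedihardjo and van Handel (2023). We derive it in the form used above.

**Lemma D.1.** *Let $\mathbf M=\sum_ig_iA_i$ be a $d_1\times d_2$ matrix, with the $g_i$ independent standard Gaussians. Suppose*

$$a_-^2I\preceq\mathbb E\mathbf M^\top\mathbf M\preceq a_+^2I,\qquad\|\mathbb E\mathbf M\mathbf M^\top\|\le a_0^2,\qquad\Big\|\sum_ix_iA_i\Big\|_F\le v\|x\|\ \text{ for all }x.$$

*Put $\delta=C\{\sqrt{v(a_++a_0)}\log^{3/4}(d_1+d_2)+vt\}$ for a suitable absolute constant $C$. Except with probability $2e^{-t^2}$, every unit vector $x$ satisfies*

$$a_--a_0-3\delta\le\|\mathbf Mx\|\le a_++a_0+\delta.$$

*Proof.* Let $\ell_i$ be the creation operators on the full Fock space, so that $\ell_i^*\ell_j=\mathbb 1\{i=j\}$. Put $\mathbf M_{\rm free}=\sum_iA_i\otimes(\ell_i+\ell_i^*)$. For $a\ge0$, Theorem 2.1 and Remark 2.6 of Bandeira, Boedihardjo and van Handel give the following. Except with probability $e^{-t^2}$, every eigenvalue of

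$$\begin{pmatrix}aI&\mathbf M\\\mathbf M^\top&-aI\end{pmatrix}$$

lies within $\delta$ of the spectrum of the same block operator formed from $\mathbf M_{\rm free}$.

The operator $\sum_iA_i\otimes\ell_i$ scales norms by a factor between $a_-$ and $a_+$, while $\|\sum_iA_i\otimes\ell_i^*\|\le a_0$. Taking $a=0$ gives the upper bound.

For the lower bound, take $a=a_--a_0$. We may assume $a>3\delta$. Since $\mathbf M_{\rm free}^*\mathbf M_{\rm free}\succeq a^2$, a Schur complement shows that the free block operator has no spectrum in $(-\sqrt2a,a)$. If $s^2$ is an eigenvalue of $\mathbf M^\top\mathbf M$, then $-\sqrt{a^2+s^2}$ is an eigenvalue of the block matrix. Hence $\sqrt{a^2+s^2}\ge\sqrt2a-\delta$. This gives $s^2\ge a(a-3\delta)$, and so $s\ge a-3\delta$. ∎
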